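# On the Search Power of Uniform Crossover without Selection or Mutation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Genetic Algorithm without mutation eventually freezes, and until then crossover is its only source of new search points. This paper asks how much of $\{0,1\}^n$ is visited in the meantime. We consider the Simple Genetic Algorithm with a random initial population of size $\mu$, uniform selection, uniform crossover and no mutation, and we prove two threshold results. If $\mu\sim c\sqrt{n2^n}$, the visited fraction of the search space converges in probability to $1-\sqrt8\,c\,K_1(\sqrt8\,c)$, where $K_1$ is a modified Bessel function. This is also the limiting success probability on any function with a unique optimum. Visiting *every* search point has a sharp threshold at $\mu\sim c^*n^{3/2}2^{n/2}$, for an explicit constant $c^*\approx0.209$.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]; G.3 [Probability and Statistics]

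**General Terms:** Algorithms, Theory

**Keywords:** Uniform Crossover, Genetic Drift, Population Size, Sharp Thresholds

## 1. INTRODUCTION

Genetic drift is a main source of lower bounds for Genetic Algorithms (GAs). Oliveto and Witt used it to show that the Simple Genetic Algorithm with a small population is inefficient on OneMax [14], and they later enlarged the range of population sizes [15]. Their starting point in [14] was the **UR-SGA** of Figure 1, which has neither selective pressure nor mutation. They proved that for $\mu\le n^{1/2-\varepsilon}$ it never finds the optimum, with overwhelming probability.

> **Algorithm (UR-SGA)**
>
> 1. Let $P_0$ consist of $\mu\ge2$ independent uniform strings of length $n$.
> 2. For $t=1,2,\dots$, create each of the $\mu$ members of $P_t$ independently:
>    - Draw two members of $P_{t-1}$ uniformly without replacement.
>    - Copy each bit from one of the two, chosen by an independent fair coin.
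>
> **Figure 1: The Uniform Recombinative SGA**

The UR-SGA isolates a basic question: *how much of the search space does crossover explore before genetic drift stops it?*

Earlier work describes the two competing forces. With an infinite population, recombination makes the bit positions independent [10], and the speed of this process is well understood in total variation [16, 2]. With a finite population, a neutral position converges in expected time $\Theta(\mu)$, see [1, 6]. Diversity on flat functions in the presence of mutation is analysed in [13]. These results do not say whether a particular string, which has probability about $2^{-n}$, is ever created.

The closest work we know is by Shapiro [17, 18], who studied the exponential population sizes that estimation-of-distribution algorithms (EDAs) need on Needle. He proved that $\mu=\Omega(2^{n/2}/\sqrt n)$ is necessary (see also the survey [12]). The scale $2^{n/2}$ is therefore due to him, and Lemma 1 below transfers his argument to the UR-SGA. We are not aware of a proof of the exact order, of a limit law, or of a result on visiting all points, for GAs or for EDAs.

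Let $U$ be the number of strings that the UR-SGA never creates. We write w. h. p. for "with probability $1-o(1)$". Our results are the following.

* **Finding one point (Theorem 1).** If $\mu/\sqrt{n2^n}\to c\in(0,\infty)$, then $U/2^n\to\sqrt8\,cK_1(\sqrt8\,c)$ in probability, and we obtain the limit law of the runtime. A unique optimum is missed w. h. p. if and only if $\mu=o(\sqrt{n2^n})$.
* **Finding all points (Theorem 2).** Let $\varphi(\beta):=E\ln(2\cosh(\beta G))$ for a standard normal $G$, and let
$$c^*:=\min_{\beta>0}\frac1\beta\Big(\frac{\varphi(\beta)}3\Big)^{3/2}.$$
Numerical integration gives $c^*\approx0.209$. For constant $\varepsilon>0$, w. h. p. $U=0$ if $\mu\ge(c^*+\varepsilon)n^{3/2}2^{n/2}$, and w. h. p. $U=e^{\Omega(n)}$ if $\mu\le(c^*-\varepsilon)n^{3/2}2^{n/2}$.

The analysis tracks the *hazard* of a string $x$, which is essentially the sum of the probabilities with which $x$ could have been created so far. The logarithm of this probability behaves like a Brownian motion with negative drift. For a typical $x$ it stays nearly constant for about $\mu/n$ generations, which gives a hazard of order $\mu^2/(n2^n)$. Strings that point against the genetic drift have only about $\mu/n^2$ generations. There are exponentially many of them, so their hazard must be of order $n$. This explains the two scales.

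Two difficulties have to be overcome. The positions of a GA individual are dependent, and the population contains only an exponentially small fraction of all strings. Moreover, the event of missing $x$ depends on the same random choices that drive the bit frequencies. Section 2 resolves the first difficulty. Section 3.1 resolves the second by a Gaussian comparison with small *relative* error. The two theorems are derived in Sections 3.2 and 3.3.

## 2. ANALYSIS OF THE SAMPLING DISTRIBUTION

We write bits as $\pm1$, let the algorithm run forever, and assume that $n$ is large. Let $\mathcal G_t$ be the $\sigma$-field generated by $P_0,\dots,P_{t-1}$. Given $\mathcal G_t$, the members of $P_t$ are independent with a common distribution $Q_t$. Let $m_t\in[-1,1]^n$ be its mean, and put
$$q_t(x):=2^nQ_t(x),\qquad D_t(x):=\prod_{i=1}^n(1+x_im_{t,i}),\qquad \nu:=\mu^2/2^n.$$
If the positions were independent, $q_t$ would equal $D_t$.

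### 2.1 Bit Frequencies and Correlations

Each parent is marginally uniform in its population. Hence $m_0=0$, and $m_{t+1}$ is the average of $P_t$. Revealing the individuals one at a time gives, in each coordinate, a martingale with increments at most $2/\mu$. The maximal form of Azuma's inequality yields
$$P\Big(\max_{s\le t}\|m_s\|_\infty\ge\varepsilon\Big)\le2n\exp\Big(-\frac{\varepsilon^2\mu}{8t}\Big).\tag{1}$$

**Lemma 1.** *With probability at least $1-n\mu e^{-n}$, no new string is created in any generation $t\ge n\mu$. A fixed string is ever created with probability at most $n\nu+n\mu e^{-n}$.*

**Proof.** We have $E(1-m_{t+1,i}^2\mid\mathcal G_t)=(1-1/\mu)(1-m_{t,i}^2)$, so $E(1-m_{n\mu,i}^2)\le e^{-n}$. If both values occur at position $i$ of $P_{n\mu-1}$, then $1-m_{n\mu,i}^2\ge1/\mu$. Markov's inequality and a union bound give the first claim. By symmetry each of the first $n\mu^2$ individuals is uniformly distributed, which gives the second. □

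For the rest of Section 2 we assume $\nu\ge n^{-2}$ and set
$$T:=\big\lfloor n^{-0.9}\min\{\mu,\,n^22^{n/2}\}\big\rfloor,\qquad\kappa:=e^{-0.45n}.$$
Note that $T=2^{n/2+o(n)}$ and $2^n\kappa\le2^{0.36n}$.

**Definition 1.** Generation $t$ is *balanced* if $\|m_t\|_\infty\le n^{-0.4}$. It is *regular* if in addition $\max_xQ_t(x)\le\kappa$ and all covariances of distinct positions under $Q_t$ are at most $3\mu^{-1/3}$ in absolute value.

Both properties are determined by $\mathcal G_t$. In a balanced generation $|\ln D_t(x)|=O(n^{0.6})$ for all $x$.

**Lemma 2.** *There is an event $\mathcal C$ of probability $1-\exp(-2^{\Omega(n)})$ on which the following hold for all $t\le2T$.*

*(a) $\|m_{t+1}-m_t\|_\infty\le\mu^{-1/3}$.*

*(b) The covariances of distinct positions under $Q_t$ are at most $3\mu^{-1/3}$ in absolute value.*

*(c) If $\|m_s\|_\infty\le0.01$ for all $s\le t$, then $\max_xQ_t(x)\le\kappa$.*

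*In particular, w. h. p. all generations $t\le2T$ are regular.*

**Proof.** Let $H$ denote Hamming distance. For a string $x$ and $\theta=2^{-k}$, $0\le k\le\lceil2\log_2n\rceil$, let $a_t(\theta)$ be the mean of $(1-\theta)^{H(x,y)}$ over $y\sim Q_t$. Let $A_t(\theta)$ be the average of the same quantity over $y\in P_t$. Thus $a_t(1)=Q_t(x)$.

Let $\mathcal C$ be the event that for all $t\le2T$:

* the averages of all $y_i$ and all $y_iy_j$ over $P_t$ are within $\mu^{-1/3}$ of their means under $Q_t$;
* $A_t(\theta)\le(1+n^{-3})\max\{a_t(\theta),e^{-n/4}\}$ for all $x$ and $\theta$.

These are $2^{O(n)}$ conditions. Both $\mu^{1/3}$ and $\mu e^{-n/4}$ are $2^{\Omega(n)}$, so Chernoff–Hoeffding bounds give the stated probability. Claim (a) is immediate.

For (b) we use induction, starting from the uniform distribution $Q_0$. If (b) holds at time $t$, the empirical covariance $\sigma$ of two positions in $P_t$ satisfies $|\sigma|\le6\mu^{-1/3}$. An offspring takes both bits from the same parent with probability $1/2$. Their covariance under $Q_{t+1}$ is therefore $\frac12\sigma-\frac12\sigma/(\mu-1)$, which proves (b) at time $t+1$.

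For (c) we show by induction on $t$ that, for all $\theta$,
$$a_t(\theta)\le\exp(-0.45n\theta-2n^{-3}).\tag{2}$$
Since $\theta>n^{-2}/2$, the bound $a_t(\theta)\le e^{-0.49n\theta}$ implies (2). This stronger bound holds for $t=0$, where $a_0(\theta)=(1-\theta/2)^n$. It also holds at every time for the smallest $\theta$. Indeed, the mean distance to $x$ is at least $0.495n$, so $a_t(\theta)\le1-0.495n\theta+n^2\theta^2/2$, and $\theta\le n^{-2}$.

For the other values of $\theta$, let $d_i,d_i'\in\{0,1\}$ indicate where two parents differ from $x$. Their offspring $y$ satisfies
$$E(1-\theta)^{H(x,y)}=\prod_i\Big(1-\theta\frac{d_i+d_i'}2\Big)\le\prod_i\Big(1-\frac{\theta d_i}2\Big)\prod_i\Big(1-\frac{\theta d_i'}2\Big).$$
Two draws without replacement from a list of numbers have nonpositive covariance. Hence $a_{t+1}(\theta)\le A_t(\theta/2)^2$. The right-hand side of (2) at $\theta/2$ exceeds $e^{-n/4}$, so on $\mathcal C$
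$$a_{t+1}(\theta)\le e^{2n^{-3}}\exp(-0.45n\theta-4n^{-3}).$$
This proves (2), and $\theta=1$ gives (c). The last claim follows from (1). □

### 2.2 The Probability of a Single String

We first compare $q_t$ with $D_t$ in expectation and then in time average. The next proof uses the independence of the positions given the family tree. The same representation is used for infinite populations in [2], and the ancestor weights that occur are studied in [4].

**Lemma 3.** *If generation $t$ is balanced, then uniformly for all $x$ and all $t'\ge t+n^2$,*
$$E(q_{t'}(x)\mid\mathcal G_t)=(1+O(1/n))\,D_t(x).$$

**Proof.** For $t=0$ we have $Eq_{t'}(x)=1=D_0(x)$. Otherwise write $P_{t-1}=(y_1,\dots,y_\mu)$ and fix an individual of $P_{t'}$. The *pedigree* records the indices of all parents chosen in generations $t,\dots,t'$. It is independent of $\mathcal G_t$.

Given the pedigree, the origins of the $n$ bits of our individual are independent backward walks, each moving to either parent with probability $1/2$. Let $w_a$ be the probability that such a walk ends at index $a$ of $P_{t-1}$. Then
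$$E(q_{t'}(x)\mid\mathcal G_t)=E\Big(\prod_{i}\Big(1+x_i\sum_aw_ay_{a,i}\Big)\Bigm|\mathcal G_t\Big).\tag{3}$$

The quantity $E\sum_aw_a^4$ is the probability that four walks end at the same index. Reveal the pedigree backwards along these walks. Each step reveals at most eight parent indices. Call one of them a *collision* if it repeats an index revealed in the same step. This has conditional probability at most $7/(\mu-1)$. Hence the last $n^2$ steps contain three or more collisions with probability $O(n^6/\mu^3)$.

Now take three disjoint intervals of $\lfloor n^2/3\rfloor$ steps among these last steps. Except with probability $18\cdot2^{-\lfloor n^2/3\rfloor}$, no two walks have identical coin flips throughout any of the intervals. If there are at most two collisions, one interval is free of them, and at its end the walks occupy four distinct individuals. Each later collision lowers this number by at most one, so the walks do not all end together. Therefore
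$$P\Big(\max_aw_a>n^{-6}\Big)\le n^{24}\,E\sum_aw_a^4\le2^{-3n/2+o(n)}.$$

Given the multiset of weights, their assignment to the indices is uniformly random. The entries of a randomly permuted vector are negatively associated [11], so Hoeffding's inequality applies [7]. Under this conditioning it gives
$$P\Big(\Big|\sum_aw_ay_{a,i}-m_{t,i}\Big|\ge n^{-2}\Big)\le2\exp\Big(-\frac{n^{-4}}{2\sum_aw_a^2}\Big),$$
which is at most $2e^{-n^2/2}$ if $\max_aw_a\le n^{-6}$.

Thus the product in (3) equals $(1+O(1/n))D_t(x)$, except with probability $2^{-3n/2+o(n)}$. The product always lies in $[0,2^n]$ and $D_t(x)\ge2^{-o(n)}$, so the exceptional event is negligible. □

**Lemma 4.** *W. h. p., for all $x$ and all $t\le T$,*
$$\sum_{s<t}q_s(x)=(1+O(1/n))\sum_{s<t}D_s(x)+O(2^{0.45n}).$$

**Proof.** Let $r:=n^2$, and let $I_s$ indicate that generations $0,\dots,s$ are balanced. For fixed $x$ and $s<T$ put
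$$X_s:=I_s\min\{q_{s+r}(x),2^{0.36n}\},\qquad\bar X_s:=E(X_s\mid\mathcal G_s).$$
By Lemma 2(a) and (c), the truncation has no effect on $\mathcal C$. Hence
$$0\le I_sE(q_{s+r}(x)\mid\mathcal G_s)-\bar X_s\le2^nP(\mathcal C^c\mid\mathcal G_s).$$
By Doob's maximal inequality, w. h. p. the last expression is at most $2^{-n}$ for all $s$. Lemma 3 then shows that w. h. p. $\bar X_s=(1+O(1/n))D_s(x)$ for all $s<T$ and all $x$.

Lemma 3 also shows that $\bar X_s\le2^{o(n)}$ always holds, so $\operatorname{Var}(X_s\mid\mathcal G_s)\le2^{0.36n+o(n)}$. Along each residue class modulo $r$, the variables $X_s-\bar X_s$ are martingale differences.

We apply Freedman's inequality [9]: a martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $v$, reaches absolute value $d$ with probability at most $2\exp(-d^2/(2v+2bd))$. Here $b=2^{0.36n}$ and $v=2^{0.86n+o(n)}$. For $d=2^{0.44n}$ the bound is $\exp(-2^{\Omega(n)})$, which allows a union bound over $x$ and the $r$ classes.

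Finally, if all generations up to $2T$ are regular, then $\sum_{s<t}X_s$ and $\sum_{s<t}q_s(x)$ differ by at most $2r\,2^{0.36n}$. □

Let $V_t$ be the set of strings that do not occur in $P_0,\dots,P_{t-1}$. The *hazard* of $x$ is
$$\Lambda_t(x):=-\mu\sum_{s<t}\ln(1-Q_s(x)).$$
Put $Y_t(x):=e^{\Lambda_t(x)}$ if $x\in V_t$, and $Y_t(x):=0$ otherwise. Generation $t$ misses $x$ with conditional probability $(1-Q_t(x))^\mu$. So $Y_t(x)$ is a nonnegative supermartingale with $Y_0(x)=1$. By the maximal inequality, with probability at least $1-2^ne^{-n}$,
$$\Lambda_t(x)\le n\quad\text{for all }t\text{ and all }x\in V_t.\tag{4}$$
This already settles the case of very large populations.

**Lemma 5.** *If $\nu\ge n^4$, then $U=0$ w. h. p.*

**Proof.** Let $t:=\lfloor n^{-0.4}2^{n/2}\rfloor\le T$, so that $t/\mu\le n^{-2.4}$. By (1), w. h. p. $\|m_s\|_\infty\le n^{-1.1}$ for all $s\le t$, and then $D_s(x)\ge1-n^{-0.1}$. Lemma 4 gives $\Lambda_t(x)\ge(1-o(1))\mu t2^{-n}>n$ for all $x$. By (4), $V_t$ is empty. □

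## 3. ANALYSIS OF THE UNVISITED POINTS

In the lemmas of this section we assume $n^{-2}\le\nu\le n^4$. Then $T=\lfloor\mu n^{-0.9}\rfloor$ and $\mu\kappa=2^{-\Omega(n)}$. We put $N:=\mu T$ and $\delta:=n^{-0.1}$.

### 3.1 Reduction to a Gaussian Model

Let $z_1,\dots,z_N$ be the first $N$ individuals in order of creation. If $z_j$ belongs to a regular generation $t$, define $\xi_j\in\mathbb R^n$ by
$$\xi_{j,i}:=\frac{z_{j,i}-m_{t,i}}{\mu\sqrt{1-m_{t,i}^2}}.$$
Otherwise draw $\xi_j$ uniformly from $\{\pm1/\mu\}^n$, using coins independent of the algorithm. Let $\mathcal F_j$ be generated by the first $j$ individuals and by $\xi_1,\dots,\xi_j$. We enlarge $\mathcal G_t$ to $\mathcal F_{\mu t}$ for $t\le T$, which does not affect Section 2.

We will compare $\xi=(\xi_1,\dots,\xi_N)$ with a sequence $g=(g_1,\dots,g_N)$ of independent $\mathcal N(0,\mu^{-2}I)$ vectors. For $t\le T$, define the following functions of $u\in(\mathbb R^n)^N$:
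$$B_t:=\sum_{j\le\mu t}u_j,\qquad M_t(x):=\exp\Big(\langle x,B_t\rangle-\frac{nt}{2\mu}\Big),\qquad\Gamma_t(x):=\frac\mu{2^n}\sum_{s<t}M_s(x).$$
In statements about the algorithm they are evaluated at $u=\xi$.

**Lemma 6.** *W. h. p., for all $x$ and all $t\le T$,*
$$D_t(x)=(1+O(n^{-0.2}))M_t(x)\qquad\text{and}\qquad|\Lambda_t(x)-\Gamma_t(x)|\le\delta\,\Gamma_t(x)+\delta.$$

**Proof.** We stop all processes at the first generation that is not regular. W. h. p. this changes nothing up to time $T$.

Each coordinate of $m_t-B_t$ is a sum of at most $N\le\mu^2n^{-0.9}$ martingale differences bounded by $2n^{-0.8}/\mu$. By Azuma's inequality, it ever exceeds $n^{-1.2}$ in absolute value with probability at most $2\exp(-n^{0.1}/8)$. So w. h. p. $\|m_t-B_t\|_1\le n^{-0.2}$ throughout.

Next let $\Delta:=m_{s+1}-m_s$. The increment of $\|m_s\|_2^2$ is $2\langle m_s,\Delta\rangle+\|\Delta\|_2^2$, and its conditional mean is $(n-\|m_s\|_2^2)/\mu$. We have $\|m_s\|_2^2\le n^{0.2}$, and the covariance matrix of $Q_s$ has norm at most $2$. The conditional variance of the increment is therefore $O(n^{0.2}/\mu+n^2/\mu^2)$. These variances sum to $O(n^{-0.7})$. By Doob's inequality, w. h. p. $\|m_t\|_2^2=nt/\mu+O(n^{-0.2})$ throughout.

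The first claim now follows from the expansion
$$\ln D_t(x)=\langle x,m_t\rangle-\tfrac12\|m_t\|_2^2+O(n\cdot n^{-1.2}).$$
The second follows from the first and Lemma 4, because $\Lambda_t(x)=(1+O(\kappa))\mu2^{-n}\sum_{s<t}q_s(x)$ and $\mu2^{-0.55n}=2^{-\Omega(n)}$. □

Let $\tau$ be the first $t$ such that $t=T$, or generation $t$ is not regular, or some $x\in V_t$ satisfies
$$\Lambda_{t+1}(x)>\min\{n+1,\ (1+\delta)\Gamma_{t+1}(x)+\delta\}.$$
These conditions are determined by $\mathcal G_t$. Let $\mathcal E$ be the event that $\tau=T$ and the conclusions of Lemma 6 hold. A regular generation increases a hazard by at most $2\mu\kappa\le1$. Hence $\mathcal E$ occurs w. h. p., by Lemmas 2 and 6 and (4). By the definition of $\tau$, every run satisfies
$$Y_{t\wedge\tau}(x)\le\min\big\{e^{n+1},\ e^{(1+\delta)\Gamma_t(x)+\delta}\big\}\qquad(t\le T).\tag{5}$$

**Definition 2.** A smooth function $F:(\mathbb R^n)^N\to(0,\infty)$ is *tame* if each partial derivative of order one, two or three is at most $n^CF$ in absolute value, for a constant $C$ independent of $n$.

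The next lemma is a multiplicative form of Lindeberg's replacement method (see, e.g., [3]). It says that avoiding one or two given strings has no noticeable effect on the bit frequencies, once the hazard has been accounted for.

**Lemma 7.** *Let $F$ be tame, let $t\le T$, and let $S$ be a set of at most two strings. Then*
$$E\Big(F(\xi)\prod_{x\in S}Y_{t\wedge\tau}(x)\Big)=(1+o(1))\,EF(g).$$
*For given $C$, the error term is uniform in $F$, $t$ and $S$.*

**Proof.** If $z_j$ belongs to a generation $s<t\wedge\tau$, put
$$\rho_j:=\frac{\mathbf 1\{z_j\notin S\}}{\prod_{x\in S}(1-Q_s(x))}.$$
Otherwise put $\rho_j:=1$. Then $\rho_1\cdots\rho_N=\prod_{x\in S}Y_{t\wedge\tau}(x)$. Write $E_j$ for expectation given $\mathcal F_{j-1}$. Regularity gives $E_j\rho_j=1+O(\kappa^2)$ and $E_j|\rho_j-1|=O(\kappa)$.

Take $g$ independent of the algorithm and define
$$F_j(y):=E_j\,F(\xi_1,\dots,\xi_{j-1},y,g_{j+1},\dots,g_N).$$
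A tame function grows at most exponentially, so we may differentiate under the expectation. Thus $F_j$ obeys the same derivative bounds as $F$. In particular $F_j(y)\le F_j(0)e^{n^C\|y\|_1}$. The remainder of its second-order Taylor expansion at $0$ is at most $n^C\|y\|_1^3e^{n^C\|y\|_1}F_j(0)$.

Given $\mathcal F_{j-1}$, the vector $\xi_j$ is centred and satisfies $\|\xi_j\|_1\le3n/\mu$. Its covariance matrix differs from that of $g_j$ by $O(\mu^{-7/3})$ in each entry. Taylor expansion therefore gives $E_jF_j(g_j)=(1+o(1))F_j(0)$ and
$$|E_jF_j(\xi_j)-E_jF_j(g_j)|\le n^{O(1)}\mu^{-7/3}F_j(0).$$
Splitting $F_j(\xi_j)$ into $F_j(0)$ and $F_j(\xi_j)-F_j(0)$, we also get
$$\big|E_j\big((\rho_j-1)F_j(\xi_j)\big)\big|\le n^{O(1)}(\kappa^2+\kappa/\mu)F_j(0).$$

Let $R_j:=\rho_1\cdots\rho_jF_j(\xi_j)$ and $R_0:=EF(g)$. Since $R_{j-1}=\rho_1\cdots\rho_{j-1}E_jF_j(g_j)$, we have shown that
$$|E_jR_j-R_{j-1}|\le\eta R_{j-1},\qquad\eta=n^{O(1)}(\mu^{-7/3}+\kappa/\mu+\kappa^2),$$
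where $\eta$ is deterministic. As $N\le\mu^2$, we have $N\eta=2^{-\Omega(n)}$. Hence $ER_N=(1+o(1))R_0$. □

We will bound $U$ by the sums $Z^\pm:=\sum_xf_x^\pm$, where
$$f_x^+:=e^{-(1-\delta)\Gamma_T(x)}+e^{-2n},\qquad f_x^-:=e^{-(1+\delta)\Gamma_T(x)-n^7M_T(x)}+e^{-2n}.$$
The term $n^7M_T(x)$ discounts strings that might still be created after time $T$.

The term $e^{-2n}$ ensures tameness. If $\Phi$ is a nonnegative linear combination of the $M_s(x)$, each of its partial derivatives is bounded by $\Phi$ in absolute value. So the derivatives of $e^{-\Phi}$ up to order three are bounded by
$$(1+\Phi)^3e^{-\Phi}\le(1+2n)^3(e^{-\Phi}+e^{-2n}).$$
Tameness is preserved by arbitrary sums with a common $C$, by adding positive constants, and by products and quotients of boundedly many functions.

**Lemma 8.** *Let $b_n>0$ be deterministic and let $\varepsilon\in(0,1)$ be constant.*

*(a) $EU\le(1+o(1))EZ^+(g)+o(2^n)$.*

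*(b) If $Z^+(g)\le b_n$ w. h. p., then $U\le nb_n$ w. h. p.*

*(c) If $Z^-(g)\ge b_n$ w. h. p. and $b_n/n\to\infty$, then $U\ge(1-\varepsilon)b_n$ w. h. p.*

**Proof.** Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth step function whose derivative has compact support. Then $1+\chi(\ln(Z^\pm/b_n))$ is tame. Lemma 7 with $S=\emptyset$ shows that its expectations at $\xi$ and at $g$ differ by $o(1)$. Consequently $Z^+(\xi)\le2b_n$ w. h. p. in case (b), and $Z^-(\xi)\ge(1-\varepsilon/2)b_n$ w. h. p. in case (c).

On $\mathcal E$, Lemma 6 gives
$$U\le|V_T|\le e^\delta\sum_xf_x^+Y_\tau(x).$$
Lemma 7 with $F=f_x^+$ proves (a), since $U\le2^n$ outside $\mathcal E$. With $F=f_x^+/Z^+$ it gives $E(\mathbf 1_{\mathcal E}U/Z^+(\xi))\le1+o(1)$. Markov's inequality now proves (b).

For (c), put $w_x:=f_x^-/(Z^-+n)$ and $R:=\sum_xw_xY_\tau(x)$. By (5),
$$f_x^-Y_\tau(x)\le e^{\delta-n^7M_T(x)}+e^{1-n}\le2.\tag{6}$$
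Lemma 7 and the assumption on $Z^-(g)$ give $ER\to1$. Applying Lemma 7 to $F=w_xw_y$ shows that the terms $x\ne y$ contribute at most $1+o(1)$ to $ER^2$. By (6), the terms $x=y$ contribute at most $(2/n)ER$. Hence $R\to1$ in probability.

Let $V':=\{x\in V_T:M_T(x)\le n^{-6}\}$. If $\tau=T$, then (6) yields
$$R\cdot(Z^-(\xi)+n)\le e^\delta|V'|+O(2^ne^{-n}).$$
So w. h. p. $|V'|\ge(1-\varepsilon/2-o(1))b_n$.

It remains to show that most of $V'$ is never created. Condition on $\mathcal G_T$. We may assume that generation $T$ is balanced and that $D_T\le2M_T$. A string $x\in V'$ is created in a regular generation in $[T,T+n^2)$ with probability at most $n^2\mu\kappa=o(1)$. By Lemma 3, it is created in a generation in $[T+n^2,n\mu)$ with probability at most
$$n\mu^22^{-n}\cdot2D_T(x)\le4\nu n^{-5}\le4/n.$$
By Markov's inequality, w. h. p. these two cases affect only $o(|V'|)$ strings. By Lemmas 1 and 2, w. h. p. no other case occurs. □

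To evaluate the Gaussian model, write $B_t(g)=\mathbf B(t/\mu)$ for a standard Brownian motion $\mathbf B$ in $\mathbb R^n$. By Gaussian tail bounds, w. h. p. no coordinate of $\mathbf B$ varies by more than $\mu^{-1/3}$ on any of the first $T$ intervals of length $1/\mu$. Hence at $u=g$, w. h. p. and uniformly in $x$ and $t\le T$,
$$\Gamma_t(x)=(1+o(1))\,\nu\int_0^{t/\mu}e^{\langle x,\mathbf B(s)\rangle-ns/2}\,ds.\tag{7}$$

### 3.2 Finding a Given Point

Let $W$ be a standard Brownian motion in one dimension. Dufresne's identity [8] states that $\int_0^\infty e^{W(s)-s/2}ds$ has the law of $2/\zeta$, where $\zeta$ is exponential with mean $1$. Thus, for $0<c<\infty$,
$$p(c):=E\exp\Big(-c^2\int_0^\infty e^{W(s)-s/2}ds\Big)=\int_0^\infty e^{-y-2c^2/y}\,dy=\sqrt8\,c\,K_1(\sqrt8\,c).$$
We set $p(0):=1$ and $p(\infty):=0$. The *runtime* is the number of individuals created up to and including the first optimal one.

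**Theorem 1.** *Let $\mu/\sqrt{n2^n}\to c\in[0,\infty]$. Then the UR-SGA satisfies $U/2^n\to p(c)$ in probability. On any function with a unique optimum, its runtime is infinite with probability $p(c)+o(1)$. If moreover $0<c<\infty$, then for every constant $k>0$,*
$$P(\text{runtime}>k2^n)\to E\exp\Big(-c^2\int_0^{k/c^2}e^{W(s)-s/2}\,ds\Big).$$

**Proof.** By passing to subsequences we may treat the three ranges of $\nu$ separately. Lemma 1 and Markov's inequality cover $\nu<n^{-2}$, and Lemma 5 covers $\nu>n^4$. So assume $n^{-2}\le\nu\le n^4$.

Each $W_x(s):=\langle x,\mathbf B(s/n)\rangle$ is a standard Brownian motion, and (7) becomes
$$\Gamma_t(x)=(1+o(1))\frac\nu n\int_0^{nt/\mu}e^{W_x(s)-s/2}\,ds.\tag{8}$$
Here $\nu/n\to c^2$ and $nT/\mu\sim n^{0.1}$. In particular $n^7M_T(x)\to0$ in probability. Put $\Phi_x:=\exp(-c^2\int_0^\infty e^{W_x(s)-s/2}ds)$. By bounded convergence $E|f_x^\pm(g)-\Phi_x|\to0$, and this expectation does not depend on $x$.

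The pair $(W_x,W_y)$ has the law of $(W,\varrho W+\sqrt{1-\varrho^2}\,W')$, where $\varrho=\langle x,y\rangle/n$ and $W'$ is an independent copy of $W$. The function $e^{|W(s)|+|W'(s)|-s/2}$ is almost surely integrable. By dominated convergence, $\operatorname{Cov}(\Phi_x,\Phi_y)\to0$ as $\varrho\to0$. All but a vanishing fraction of the pairs have $|\varrho|\le n^{-1/4}$. Chebyshev's inequality therefore gives $2^{-n}Z^\pm(g)\to p(c)$ in probability.

Lemma 8(a) now gives $EU/2^n\le p(c)+o(1)$. Lemma 8(c) gives $U/2^n\ge p(c)-\varepsilon$ w. h. p. for every $\varepsilon>0$ (this is trivial if $c=\infty$). Together these bounds imply convergence in probability. By symmetry, each string is missed with probability $EU/2^n$.

For the last claim let $x$ be the optimum, and let $t=k2^n/\mu+O(1)$ be an integer. Then $t\le T$ and $nt/\mu\to k/c^2$. The functions $F^\pm:=e^{-(1\mp\delta)\Gamma_t(x)}+e^{-2n}$ are tame. On $\mathcal E$ we have $\mathbf 1\{x\in V_t\}\le e^\delta F^+Y_{t\wedge\tau}(x)$. By (5), every run satisfies $F^-Y_{t\wedge\tau}(x)\le e^\delta\mathbf 1\{x\in V_{t\wedge\tau}\}+e^{1-n}$. Lemma 7 yields
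$$EF^-(g)-o(1)\le P(x\in V_t)\le EF^+(g)+o(1).$$
By (8), both sides tend to the stated limit. Rounding $k2^n/\mu$ up and down completes the proof. □

Consider the function Needle, with value $2$ at one string and value $1$ elsewhere. Fitness-proportional selection is uniform until the optimum appears. So the runtime statements of Theorem 1 also hold on Needle for the **PR-SGA** of [14], the mutation-free variant with proportional selection.

### 3.3 Finding All Points

At the second threshold the sums $Z^\pm$ are dominated by atypical strings. For $c>0$ define
$$\Psi(c):=\min_{\beta>0}\big\{\varphi(\beta)-3(c\beta)^{2/3}\big\}.$$
We have $\max\{\ln2,\beta\sqrt{2/\pi}\}\le\varphi(\beta)\le\ln2+\beta^2/2$. So this minimum and the one defining $c^*$ are attained. Moreover $\Psi(c)>0$ for $c<c^*$, and $\Psi(c)<0$ for $c>c^*$.

**Lemma 9.** *Let $c,\varepsilon>0$ be constants.*

*(a) If $\liminf\nu/n^3\ge c^2$, then w. h. p. $Z^+(g)\le e^{(\Psi(c)+\varepsilon)n}+(2/e^2)^n$.*

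*(b) If $\limsup\nu/n^3\le c^2$, then w. h. p. $Z^-(g)\ge e^{(\Psi(c)-\varepsilon)n}$.*

**Proof.** Let $\beta$ attain the minimum in $\Psi(c)$. Put $\gamma:=(c\beta)^{2/3}$ and $\ell:=\gamma/c^2$. Then
$$\Psi(c)=\varphi(\beta)-3\gamma,\qquad\beta\varphi'(\beta)=2\gamma,\qquad\gamma^2\ell=\beta^2.$$
The rescaled process $b(s):=n\mathbf B(s/n^2)$ is again a standard Brownian motion. Let $s_n:=n^2T/\mu\sim n^{1.1}$ and
$$\omega_x(s):=\frac{\langle x,b(s)\rangle}n-\frac s{2n},\qquad J(x):=\int_0^{s_n}e^{\omega_x(s)}ds.$$
Then $M_T(x)=e^{\omega_x(s_n)}$. By (7), w. h. p. $\Gamma_T(x)=(1+o(1))\nu n^{-2}J(x)$ for all $x$.

Define
$$L(s):=\ln(1+s/\ell),\qquad h(s):=c^2e^{-2L(s)},\qquad v_i:=\int_0^\infty h(s)b_i(s)\,ds.$$
The $v_i$ are independent centred Gaussians. Since $\int_s^\infty h=\gamma/(1+s/\ell)$, direct integration gives
$$\int_0^\infty h=\int_0^\infty hL=\gamma,\qquad\operatorname{Cov}(v_i,b_i(s))=\gamma\ell L(s),\qquad\operatorname{Var}v_i=\beta^2.\tag{9}$$

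(a) For every real $\omega$ we have $c^2e^\omega=he^{\omega+2L}\ge h\cdot(1+\omega+2L)$. We integrate this over $[0,s_n]$, using (9) and $\int_0^{s_n}s\,h(s)\,ds=O(\ln n)$. With $v_i':=\int_0^{s_n}hb_i$, the result is
$$nc^2J(x)\ge\langle x,v'\rangle+(3\gamma-o(1))n\quad\text{for all }x.$$
Fix $\alpha\in(0,1)$. W. h. p. $(1-\delta)\Gamma_T(x)\ge\alpha nc^2J(x)$ for all $x$, and then
$$\sum_xe^{-(1-\delta)\Gamma_T(x)}\le e^{-(3\alpha\gamma-o(1))n}\prod_{i=1}^n2\cosh(\alpha v_i').$$
The $\alpha v_i'$ are independent centred Gaussians of variance at most $\beta^2$, and $\varphi$ is increasing. By Chebyshev's inequality, the logarithm of the product is w. h. p. at most $(\varphi(\beta)+o(1))n$. Choosing $\alpha$ close to $1$ proves (a).

(b) We exhibit many strings for which the inequality used in (a) is nearly tight. Given $b$, draw a string $X$ from the distribution
$$\pi(x):=\prod_{i=1}^n\frac{e^{-x_iv_i}}{2\cosh v_i}.$$
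The pairs $(X_i,v_i)$ are independent and identically distributed, and
$$E(X_iv_i)=-E(v_i\tanh v_i)=-\beta\varphi'(\beta)=-2\gamma.$$
By the law of large numbers, in probability,
$$\frac{\langle X,v\rangle}n\to-2\gamma,\qquad-\frac{\ln\pi(X)}n\to\varphi(\beta)-2\gamma.\tag{10}$$

By (9), the Gaussian processes $b_i^\perp(s):=b_i(s)-v_iL(s)/\gamma$ are uncorrelated with $v$. Since $\pi$ depends only on $v$, they are independent of $(v,X)$. They are also centred, mutually independent and identically distributed. Hence $n^{-1/2}\langle X,b^\perp\rangle$ has the law of $b_1^\perp$. With an independent $v_0\sim\mathcal N(0,\beta^2)$, the process
$$W(s):=n^{-1/2}\langle X,b^\perp(s)\rangle+v_0L(s)/\gamma$$
is therefore a standard Brownian motion. Substitution gives
$$e^{\omega_X(s)}=(1+s/\ell)^{-\alpha_n}\exp\Big(\frac{W(s)}{\sqrt n}-\frac s{2n}\Big),\qquad\alpha_n:=\frac1\gamma\Big(\frac{v_0}{\sqrt n}-\frac{\langle X,v\rangle}n\Big).$$

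By (10), $\alpha_n\to2$ in probability. The exponential factor tends to $1$ in probability, uniformly on bounded intervals. It is also a positive martingale started at $1$, so its supremum exceeds $K$ with probability at most $1/K$. Thus the whole expression is bounded by $K(1+s/\ell)^{-3/2}$ for all $s$, with probability at least $1-1/K-o(1)$. It follows that
$$J(X)\to\int_0^\infty(1+s/\ell)^{-2}ds=\ell$$
in probability. Since $s_n/n\sim n^{0.1}$, also $n^7M_T(X)\to0$ in probability.

Recall that $c^2\ell=\gamma$. We have shown that w. h. p. $X$ lies in the set
$$A:=\big\{x:\ f_x^-(g)\ge e^{-(\gamma+\varepsilon/3)n},\ \ \pi(x)\le e^{-(\varphi(\beta)-2\gamma-\varepsilon/3)n}\big\},$$
which is determined by $b$. So $E\pi(A)\to1$, and w. h. p. $\pi(A)\ge1/2$. In that case $|A|\ge\frac12e^{(\varphi(\beta)-2\gamma-\varepsilon/3)n}$. Summing $f_x^-$ over $A$ proves (b). □

We can now locate the second threshold.

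**Theorem 2.** *Consider the UR-SGA with $\mu=c_nn^{3/2}2^{n/2}$.*

*(a) If $\liminf c_n>c^*$, then w. h. p. it creates all $2^n$ strings.*

*(b) If $\limsup c_n<c^*$, then w. h. p. $e^{\Omega(n)}$ strings are never created.*

*(c) If $c_n\to c\in(0,c^*)$, then $(\ln U)/n\to\Psi(c)$ in probability.*

**Proof.** Note that $\nu/n^3=c_n^2$. As before, Lemmas 1 and 5 allow us to assume $n^{-2}\le\nu\le n^4$.

For (a), choose $c$ with $c^*<c<\liminf c_n$. Then $\Psi(c)<0$, so by Lemma 9(a) $Z^+(g)$ is w. h. p. exponentially small. Lemma 8(b) gives $U<1$ w. h. p.

For (b), choose $c$ with $\limsup c_n<c<c^*$. Then $\Psi(c)>0$, and the claim follows from Lemmas 9(b) and 8(c).

For (c), apply both parts of Lemma 9 with the given $c$, followed by Lemma 8(b) and (c). □

The constant $c^*$ cannot be read off from Theorem 1. Extrapolating the Bessel formula to the point where $2^np(c_n\sqrt n)=1$ would suggest the constant $(\ln2)/\sqrt8\approx0.245$. This is the value obtained by replacing $\varphi(\beta)$ with its strict upper bound $\ln2+\beta^2/2$, so the true threshold is strictly smaller.

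## 4. CONCLUSIONS

We have determined when uniform crossover alone, started from a random population, explores the search space. A given point is found with probability bounded away from zero exactly when $\mu=\Omega(\sqrt{n2^n})$. Finding all points requires a population that is larger by a factor of order $n$, and this second threshold is sharp.

Only Lemmas 2 and 3 used more about the operator than its symmetry and the fact that $m_{t+1}$ is the average of $P_t$. Suppose instead that every bit is copied from its own independent uniform parent, as in the univariate marginal distribution algorithm without margins and without selection. Then $Q_t$ is a product distribution and the coordinates of $m_t$ are independent martingales. Parts (b) and (c) of Lemma 2 are immediate, part (a) is unchanged, and Lemma 3 holds with equality. Both theorems therefore also hold for this EDA, whose threshold on Needle lies a factor of order $n$ above Shapiro's general lower bound.

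We leave open whether one-point crossover has the same thresholds, and how wide the transition at $c^*$ is. It would also be interesting to determine the number of distinct strings visited by populations of polynomial size, and to extend the hazard approach to runs with selective pressure, where lower bounds usually rely on drift analysis [5, 15].

## 5. REFERENCES

[1] H. Asoh and H. Mühlenbein. On the mean convergence time of evolutionary algorithms without selection and mutation. In *Proc. of PPSN '94*, pages 88–97, 1994.

[2] P. Caputo, C. Labbé, and H. Lacoin. Cutoff phenomenon in nonlinear recombinations. arXiv:2402.11396, 2024.

[3] S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34(6):2061–2076, 2006.

[4] B. Derrida, S. C. Manrubia, and D. H. Zanette. On the genealogy of a population of biparental individuals. *Journal of Theoretical Biology*, 203(3):303–315, 2000.

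[5] B. Doerr. Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift. arXiv:2005.00853, 2020.

[6] B. Doerr and W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. arXiv:1910.14389, 2019.

[7] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

[8] D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scandinavian Actuarial Journal*, pages 39–79, 1990.

[9] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

[10] H. Geiringer. On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics*, 15(1):25–57, 1944.

[11] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295, 1983.

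[12] M. S. Krejca and C. Witt. Theory of estimation-of-distribution algorithms. arXiv:1806.05392, 2018.

[13] J. Lengler, A. Opris, and D. Sudholt. Analysing equilibrium states for population diversity. arXiv:2304.09690, 2023.

[14] P. S. Oliveto and C. Witt. On the analysis of the simple genetic algorithm. In *Proc. of GECCO '12*, 2012.

[15] P. S. Oliveto and C. Witt. Improved time complexity analysis of the simple genetic algorithm. *Theoretical Computer Science*, 605:21–41, 2015.

[16] Y. Rabani, Y. Rabinovich, and A. Sinclair. A computational view of population genetics. *Random Structures & Algorithms*, 12(4):313–334, 1998.

[17] J. L. Shapiro. Drift and scaling in estimation of distribution algorithms. *Evolutionary Computation*, 13(1):99–123, 2005.

[18] J. L. Shapiro. Diversity loss in general estimation of distribution algorithms. In *Proc. of PPSN '06*, pages 92–101, 2006.
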